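\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{BL-WMoss}}

\title{The Minimax Regret of Ballooning Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the minimax regret of \emph{ballooning multi-armed bandits} (BL-MAB), where a new arm may arrive in every round and the learner competes with the best arm present. Ghalme et al.\ obtained regret $O(\sqrt{T\log T})$ when the arrival time of the best arm has a sub-exponential tail, and $O(T^{(1+\beta)/(1+2\beta)})$ when it has a sub-Pareto tail with parameter $\beta$. We show that the optimal rate is $\sqrt T$ in the first case. In the second it is $T^{1/(1+\beta)}$, $\sqrt T\log T$ or $\sqrt T$, according as $\beta<1$, $\beta=1$ or $\beta>1$. These rates come from one formula that covers every tail, and they are attained without knowing the horizon. We then determine the exponents that are achievable when $\beta$ is unknown, and the minimax regret of every arrival schedule when no tail is assumed. We conclude by showing that the optimal rates for all tails remain achievable with adversarial rewards.
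\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $k$ arms and sees only the reward of that arm. The minimax regret over $T\ge k$ rounds has order $\sqrt{kT}$ and is attained by \textsc{Moss} \cite{AB}. Ghalme, Dhamal, Jain, Gujar and Narahari \cite{G} introduced the BL-MAB model, in which the set of arms grows over time. They showed that linear regret is unavoidable in general, and that sub-linear regret is possible if the best arm tends to arrive early. Their algorithm, \textsc{BL-Moss}, runs \textsc{Moss} on the first $m$ arms and ignores the rest, with $m$ computed from the horizon.

To see what such a cutoff loses, suppose that the best arm arrives after round $t$ with probability $e^{-t}$. The cutoff must be of order $\log T$, or the best arm is missed too often. Treating that many arms equally costs $\sqrt{T\log T}$. However, most of them are very unlikely to be the best, and a coarse test of those would suffice. We therefore let the exploration of an arm decrease gradually with its position in the order of arrival.

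\subsection{Motivation}

The applications in \cite{G} are question and answer forums and review sites, where each post is an arm and good posts tend to come early. Such a platform seldom knows how many visits a page will receive, or the exact tail of the arrival time. Accordingly, \cite{G} lists unknown horizons, unknown tail parameters and general arrival processes as open directions. It also gives no lower bound under either tail assumption.

Zheng, Xu and Yang \cite{ZXY} recently studied general arrivals. With $k$ arms in total, they obtain regret $O(\sqrt{kT\log k})$, and $O(\sqrt{kT\log T})$ for an unknown horizon. These bounds require conditions on how the gaps evolve and how the best quality jumps. We impose no condition of this kind.

\subsection{Our Contributions}

\begin{itemize}
\item For every arrival schedule and every tail bound, we place the minimax regret between $\Phi(\lceil T/2\rceil)/96$ and $69\,\Phi(T)$, where $\Phi$ is the explicit integral \eqref{eq:phi} (Theorems \ref{thm:lower} and \ref{thm:upper}). Our algorithm knows neither the horizon nor the future arrivals.
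\item With one arrival per round, the two bounds match up to an absolute constant for every tail (Corollary \ref{cor:match}). This strictly improves both main bounds of \cite{G}, for all values of the parameters (Theorems \ref{thm:exp} and \ref{thm:par}):
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Tail & Upper bound in \cite{G} & Minimax rate\\ \hline
$e^{-\lambda t}$, $\lambda\le1$ & $\sqrt{T\log(\lambda T)/\lambda}$ & $\min\{T,\sqrt{T/\lambda}\}$\\
$e^{-\lambda t}$, $\lambda>1$ & $\sqrt{T\log(\lambda T)/\lambda}$ & $\min\{Te^{-\lambda},\sqrt{Te^{-\lambda}}\}$\\
$t^{-\beta}$, $\beta<1$ & $T^{(1+\beta)/(1+2\beta)}$ & $T^{1/(1+\beta)}$\\
$t^{-1}$ & $T^{2/3}$ & $\sqrt T\log T$\\
$t^{-\beta}$, $\beta>1$ & $T^{(1+\beta)/(1+2\beta)}$ & $\sqrt T$\\ \hline
\end{tabular}
\end{center}
\item One parameter-free algorithm has regret $O(\sqrt T)$ for all $\lambda>0$ and all $\beta>1$. For $\beta<1$ adaptation has a polynomial cost, whose exponent we determine (Theorem \ref{thm:adapt}).
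\item With no tail assumption, we find the minimax regret of every schedule at every horizon, up to an absolute constant (Theorem \ref{thm:schedule}).
\item The bound $O(\Phi(T))$ extends to adversarial rewards (Theorem \ref{thm:adv}). As a consequence, we remove a logarithmic gap left open by Lattimore \cite{L} for a fixed set of arms (Corollary \ref{cor:frontier}).
\end{itemize}

Our main tool is Lattimore's unbalanced \textsc{Moss} index \cite{L}, and the hard instances of Theorem \ref{thm:lower} follow his construction. Section \ref{sec:related} compares our results with his.

Section \ref{sec:model} gives the model and Section \ref{sec:lower} the lower bound. After the preliminaries in Section \ref{sec:prelim}, Section \ref{sec:alg} presents and analyzes the algorithm. The last three contributions are in Section \ref{sec:ext}. Related work and open questions follow in Sections \ref{sec:related} and \ref{sec:discussion}.

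\section{The Model}\label{sec:model}

Arms are numbered $1,2,\dots$ in order of arrival. Arm $j$ arrives in round $a_j$ and stays, where the \emph{schedule} satisfies $1=a_1\le a_2\le\cdots$. The arms available in round $t$ form a finite set $K(t)=\{1,\dots,k(t)\}$. The model of \cite{G} allows at most one arrival per round, while we allow several. We call $a_j=j$ the \emph{full schedule}.

An instance $\I$ assigns to each arm $j$ a reward distribution on $[0,1]$, whose mean $q_j$ is the \emph{quality} of the arm. In round $t$, a possibly randomized algorithm pulls an arm $i_t\in K(t)$ and observes an independent draw from its distribution. Let $i_t^\star$ be the arm of highest quality in $K(t)$, with ties going to the smallest number. The regret is
\[
\R_{\textsc{Alg}}(T,\I)=\E\sum_{t=1}^T\big(q_{i_t^\star}-q_{i_t}\big).
\]
We write $J=i_T^\star$ for the best arm and $X=a_J$ for its arrival time. Note that $i_t^\star\le J$ for $t\le T$. Let $N_{j,t}$ be the number of pulls of arm $j$ before round $t$, and let $N_j=N_{j,T+1}$.

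\subsection{Arrival of the Best Arm}

A \emph{tail bound} is a non-increasing function $G:\{0,1,\dots\}\to(0,1]$ with $G(0)=1$. A random instance, drawn before play begins, \emph{obeys} $G$ if $\P(X>t)\le G(t)$ for all $t$. Nothing else is assumed about it. The two tails of \cite{G} are the following.

\medskip
\noindent\textbf{Sub-exponential tail:} $G(t)=e^{-\lambda t}$, where $\lambda>0$.

\smallskip
\noindent\textbf{Sub-Pareto tail:} $G(t)=G_\beta(t):=t^{-\beta}$ for $t\ge1$, where $\beta>0$.
\medskip

Fix a schedule. Let $\R_{\textsc{Alg}}(T,G)$ be the supremum of $\E\,\R_{\textsc{Alg}}(T,\I)$ over random instances that obey $G$. The minimax regret $\R^\star(T,G)$ is its infimum over all algorithms, including those that know $T$, $G$ and the schedule.

Put $g_j=G(a_j-1)$, which is non-increasing in $j$. A random instance obeys $G$ if and only if
\begin{equation}\label{eq:tail}
\P(J\ge j)\le g_j\qquad(2\le j\le k(T)).
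\end{equation}
Indeed, $J\ge j$ implies $X>a_j-1$. Conversely, for $t\ge1$ the event $X>t$ is the event $J\ge k(t)+1$, and $g_{k(t)+1}\le G(t)$ whenever that arm exists. Our bounds are stated in terms of
\begin{equation}\label{eq:phi}
\Phi(T)=\int_0^1\min\Big\{T,\sqrt{\frac{T\,M_T(v)}{v}}\Big\}\,dv,
\qquad M_T(v)=\#\{2\le j\le k(T):g_j>v\}.
\end{equation}
We write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The symbol $\asymp$ denotes equality up to absolute constant factors.

\section{Lower Bound on Regret}\label{sec:lower}

We use two standard facts \cite[Lemma 15.1 and Theorem 14.2]{LS}. Let $\P,\P'$ be the laws of a $T$-round run of one algorithm on two instances that differ only in arm $j$. First, $\mathrm{KL}(\P,\P')$ is $\E N_j$ times the divergence between the two distributions of arm $j$, with the expectation taken under $\P$. Second, every event $E$ satisfies $\P(E)+\P'(E^c)\ge\frac12e^{-\mathrm{KL}(\P,\P')}$.

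\begin{lemma}\label{lem:test}
Let $W\subseteq\{1,\dots,T\}$, $0<m\le|W|$ and $\eps=\frac14\min\{1,m^{-1/2}\}$. Suppose that arm $j$ is Bernoulli with mean $\frac12-\eps$ under $\P$ and $\frac12+\eps$ under $\P'$, and that all other arms agree. Then
\[
\E N_j+\frac m{|W|}\sum_{t\in W}\P'(i_t\ne j)\ge\frac m3 .
\]
\end{lemma}
\begin{proof}
The two Bernoulli distributions have divergence $2\eps\log\frac{1+2\eps}{1-2\eps}\le16\eps^2\le1/m$. Hence, for every $t$,
\[
\P(i_t=j)+\P'(i_t\ne j)\ge\tfrac12e^{-\E N_j/m}\ge\tfrac12\big(1-\E N_j/m\big).
\]
Multiply by $m/|W|\le1$ and sum over $W$. This gives $\frac32\E N_j+\frac m{|W|}\sum_{t\in W}\P'(i_t\ne j)\ge\frac m2$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
For every schedule, tail bound $G$ and horizon $T$,
\[
\R^\star(T,G)\ge\tfrac1{96}\,\Phi(\lceil T/2\rceil).
\]
\end{theorem}
\begin{proof}
Let $H=\lceil T/2\rceil$ and $W=\{H,\dots,2H-1\}$. We construct a random instance, bound its regret, and compare the result with $\Phi(H)$.

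\medskip\noindent\textbf{Step 1:} For $r\ge0$, let $B_r=\{2\le j\le k(H):2^{-r-1}<g_j\le2^{-r}\}$ and $b_r=|B_r|$. For $j\in B_r$, set
\[
p_j=\frac{2^{-r-2}}{b_r},\qquad m_j=Hp_j,\qquad \eps_j=\tfrac14\min\{1,m_j^{-1/2}\}.
\]
All rewards are Bernoulli. In the instance $\I_1$, we take $q_1=\frac12$, $q_j=\frac12-\eps_j$ for $2\le j\le k(H)$, and quality $0$ for later arms. The instance $\I_j$ raises $q_j$ to $\frac12+\eps_j$. Draw $\I_j$ with probability $p_j$, and $\I_1$ with the remaining probability, which is at least $\frac12$. For $j\in B_r$ we have $\P(J\ge j)\le\sum_{r'\ge r}2^{-r'-2}=2^{-r-1}<g_j$. So \eqref{eq:tail} holds, even with the strict inequality required in \cite{G}.

\medskip\noindent\textbf{Step 2:} Under $\I_1$, each pull of arm $j$ costs $\eps_j$. Under $\I_j$, each round of $W$ in which $j$ is not pulled costs at least $\eps_j$. Since $p_j=m_j/|W|$, Lemma \ref{lem:test} shows that the expected regret of any algorithm is at least
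\[
\sum_j\eps_j\Big(\tfrac12\E_{\I_1}N_j+p_j\sum_{t\in W}\P_{\I_j}(i_t\ne j)\Big)
\ge\frac1{24}\sum_j\min\{m_j,\sqrt{m_j}\}
=\frac1{96}\sum_r\min\big\{H2^{-r},\,2\sqrt{Hb_r2^{-r}}\big\}.
\]

\noindent\textbf{Step 3:} We have $M_H(v)\le\sum_rb_r\mathbf 1\{v<2^{-r}\}$. The map $x\mapsto\min\{H,\sqrt{Hx/v}\}$ is non-decreasing and subadditive, so
\[
\Phi(H)\le\sum_r\int_0^{2^{-r}}\min\big\{H,\sqrt{Hb_r/v}\big\}\,dv\le\sum_r\min\big\{H2^{-r},\,2\sqrt{Hb_r2^{-r}}\big\}.\qedhere
\]
\end{proof}

\section{Preliminaries}\label{sec:prelim}

We regard the successive rewards of each arm as an i.i.d.\ sequence drawn in advance. Let $\hat q_{j,s}$ be the average of the first $s$ rewards of arm $j$. For a \emph{budget} $n>0$, define
\begin{equation}\label{eq:index}
U_j(0,n)=1,\qquad U_j(s,n)=\hat q_{j,s}+\sqrt{\frac{\log_+(n/s)}{s}}-\frac1{\sqrt n}\quad(s\ge1).
\end{equation}
Up to a constant in the bonus, this is the unbalanced \textsc{Moss} index of \cite{L}. The last term keeps an arm with a small budget from being played for long when it only ties with the leader. The index is non-decreasing in $n$, which will let the budgets grow with time.

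The next lemma bounds the error of the index in both directions. Estimates of this form appear in the analyses of \cite{BL,GHMS}. We give a proof in Appendix \ref{app}.

\begin{lemma}\label{lem:index}
For every arm $j$ and every $n\ge1$,
\[
\textup{(a)}\quad\E\sup_{s\ge0}\big(q_j-U_j(s,n)\big)_+\le\frac9{\sqrt n},
\qquad\qquad
\textup{(b)}\quad\sum_{s\ge0}\E\big(U_j(s,n)-q_j\big)_+\le5\sqrt n .
\]
\end{lemma}

\section{The BL-WMOSS Algorithm and Regret Analysis}\label{sec:alg}

\subsection{The \alg\ Algorithm}

The algorithm gives arm $j$ a weight $w_j$, and the budget $tw_j$ in round $t$. An arm is ignored until its budget reaches $1$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1:} \alg\ (weighted \textsc{Moss} for ballooning bandits)

\smallskip
\textbf{Input:} weights $1\ge w_2\ge w_3\ge\dots>0$. Put $w_1=1/w_2$.

\smallskip
In round $t=1,2,\dots$:
\begin{enumerate}
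\item Form the active set $A_t=\{1\}\cup\{2\le j\le k(t):tw_j\ge1\}$.
\item If $A_t=\{1\}$, pull arm $1$. Otherwise, pull $i_t\in\arg\max_{j\in A_t}U_j(N_{j,t},\,tw_j)$.
\end{enumerate}
\end{minipage}}
\end{center}

The sets $A_t$ are initial segments of the arms and grow with $t$. Given a tail bound $G$, we use
\begin{equation}\label{eq:weights}
w_j=\frac{g_j}{j-1}=\frac{G(a_j-1)}{j-1}\qquad(j\ge2).
\end{equation}
This weight can be computed when arm $j$ arrives.

\subsection{Regret Analysis of \alg}

We first bound the regret on a fixed instance, for arbitrary weights. The bound has a term for exploring the active arms and a term that depends on which arm is best:
\[
S(T)=\sum_{j\in A_T\setminus\{1\}}\sqrt{Tw_j},\qquad
f_T(1)=0,\qquad f_T(j)=\min\big\{T,\sqrt{T/w_j}\big\}\quad(j\ge2).
\]

\begin{lemma}\label{lem:instance}
For every schedule, instance and horizon, $\R_{\alg}(T,\I)\le23\big(S(T)+f_T(J)\big)$.
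\end{lemma}
\begin{proof}
We may assume $k(T)\ge2$. Write $U_{j,t}=U_j(N_{j,t},tw_j)$, and consider a round $t$ with $i=i_t^\star$. If $i\notin A_t$, then $tw_i<1$, and the regret of the round is at most $1\le9/\sqrt{tw_i}$. If $i\in A_t$, then $U_{i,t}\le U_{i_t,t}$, and so
\begin{equation}\label{eq:split}
q_i-q_{i_t}\le(q_i-U_{i,t})_++(U_{i_t,t}-q_{i_t})_+\,\mathbf 1\{i_t\ne i\}.
\end{equation}
The arm $i$ is determined by the instance. By Lemma \ref{lem:index}(a), the first term therefore has mean at most $9/\sqrt{tw_i}$.

Now sum the second term over the rounds in which a given arm $j$ is pulled. Each value of $N_{j,t}$ occurs at most once in these rounds, and the index is non-decreasing in the budget. The sum is thus at most $\sum_s(U_j(s,Tw_j)-q_j)_+$, which has mean at most $5\sqrt{Tw_j}$ by Lemma \ref{lem:index}(b). If $J=1$, the sum vanishes for $j=1$. Since $w_{i_t^\star}\ge w_J$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain
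\[
\R_{\alg}(T,\I)\le18\sqrt{T/w_J}+5S(T)+5\sqrt{Tw_1}\,\mathbf 1\{J\ne1\}.
\]

\noindent\textbf{Case 1 ($J=1$):} If $A_T=\{1\}$, there is no regret. Otherwise $\sqrt{T/w_1}=\sqrt{Tw_2}\le S(T)$, and the regret is at most $23S(T)$.

\smallskip\noindent\textbf{Case 2 ($J\ge2$):} Here $\sqrt{Tw_1}=\sqrt{T/w_2}\le\sqrt{T/w_J}$. The regret is at most $23\sqrt{T/w_J}+5S(T)$, and it is also at most $T$.
\end{proof}

The proof pays nothing when the best available arm changes, because Lemma \ref{lem:index}(a) is applied one round at a time. We next show that the weights \eqref{eq:weights} balance the two terms.

\begin{lemma}\label{lem:balance}
With the weights \eqref{eq:weights}, $S(T)\le2\Phi(T)$. Moreover, $\E f_T(J)\le\Phi(T)$ for every random $J\in K(T)$ that satisfies \eqref{eq:tail}.
\end{lemma}
\begin{proof}
Let $m=|A_T|-1$. For the first claim we may assume $m\ge1$. Using $\sqrt{g_j}=\frac12\int_0^{g_j}v^{-1/2}dv$, we get
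\[
S(T)=\int_0^1\sqrt{\frac Tv}\sum_{i=1}^{\min\{m,M_T(v)\}}\frac1{2\sqrt i}\,dv
\le\int_0^1\sqrt{\frac{T\min\{m,M_T(v)\}}{v}}\,dv .
\]
Arm $m+1$ is active, so $g_{m+1}\ge m/T$, and $M_T(v)\ge m$ for $v<m/T$. The interval $(0,m/T)$ therefore contributes $2m$ to the last integral and $m$ to $\Phi(T)$. For $v\ge m/T$, the last integrand is at most that of $\Phi(T)$. This proves $S(T)\le2\Phi(T)$.

For the second claim, let $V$ be uniform on $(0,1)$ and put $J'=1+M_T(V)$. For $2\le j\le k(T)$, we have $J'\ge j$ exactly when $V<g_j$. Thus $J'$ stochastically dominates $J$, and $\E f_T(J)\le\E f_T(J')$ because $f_T$ is non-decreasing. Whenever $J'\ge2$ we have $g_{J'}>V$. Hence $f_T(J')\le\min\{T,\sqrt{TM_T(V)/V}\}$, and the right side has mean $\Phi(T)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every schedule and tail bound $G$, \alg\ with the weights \eqref{eq:weights} satisfies
\[
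\R_{\alg}(T,G)\le69\,\Phi(T)\qquad\text{for all }T\ge1 .
\]
\end{theorem}
\begin{proof}
Average Lemma \ref{lem:instance} over the instance and apply Lemma \ref{lem:balance}.
\end{proof}

\begin{corollary}\label{cor:match}
Suppose that $k(T)-1\le D\,(k(\lceil T/2\rceil)-1)$ for some $D\ge2$. Then, for every $G$,
\[
\frac{\Phi(T)}{96\sqrt{2D}}\le\R^\star(T,G)\le\R_{\alg}(T,G)\le69\,\Phi(T).
\]
For the full schedule and $T\ge3$, this holds with $D=3$.
\end{corollary}
\begin{proof}
Let $H=\lceil T/2\rceil$. Since $M_H(v)=\min\{M_T(v),k(H)-1\}$, we have $M_T\le DM_H$. Together with $T\le2H$, this gives $\Phi(T)\le\sqrt{2D}\,\Phi(H)$. Now apply Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

It remains to evaluate $\Phi$ for the two tails of \cite{G}.

\subsubsection{Sub-exponential tail distribution}

\begin{theorem}\label{thm:exp}
Consider the full schedule, $T\ge3$ and $G(t)=e^{-\lambda t}$. Put $h=Te^{-\lambda}$ and $\kappa=\max\{1,1/\lambda\}$. Then
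\[
\R^\star(T,G)\asymp\R_{\alg}(T,G)\asymp\min\{h,\sqrt{\kappa h}\}.
\]
In particular, \alg\ has regret $O(\sqrt{T/\lambda})$, with an absolute constant.
\end{theorem}
\begin{proof}
We have $M_T(v)=0$ for $v\ge e^{-\lambda}$. Substituting $v=e^{-\lambda}y$ gives
\[
\Phi(T)=\int_0^1\min\big\{h,\sqrt{h\,M(y)/y}\big\}\,dy,\qquad
M(y)=\#\big\{1\le i\le T-1:\ i<1+\lambda^{-1}\log(1/y)\big\}.
\]
Since $M(y)\le\kappa\log(e/y)$ and $\sqrt{\log(e/y)/y}$ is integrable, $\Phi(T)=O(\min\{h,\sqrt{\kappa h}\})$. For $y<1/e$, we have $M(y)\ge\min\{T-1,\kappa\}$ and $(T-1)/y\ge h$. The integrand there is at least $\min\{h,\sqrt{\kappa h}\}$. Corollary \ref{cor:match} completes the proof.
\end{proof}

\subsubsection{Sub-Pareto tail distribution}

\begin{theorem}\label{thm:par}
Consider the full schedule and $T\ge3$. Up to factors depending only on $\beta$, both $\R^\star(T,G_\beta)$ and $\R_{\alg}(T,G_\beta)$ equal
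\[
T^{1/(1+\beta)}\ \text{ if }\beta<1,\qquad \sqrt T\log T\ \text{ if }\beta=1,\qquad \sqrt T\ \text{ if }\beta>1 .
\]
\end{theorem}
\begin{proof}
For $0<v<1$, we have $M_T(v)=\min\{T-1,\lceil v^{-1/\beta}\rceil-1\}$. This lies between $\frac12\min\{T,v^{-1/\beta}\}$ and $v^{-1/\beta}$. Hence $\Phi(T)$ is within a factor $\sqrt2$ of the following integral, which we evaluate by splitting at $v=T^{-\beta/(1+\beta)}$:
\[
\int_0^1\min\big\{T,\sqrt T\,v^{-\frac{1+\beta}{2\beta}}\big\}\,dv=
\begin{cases}
T^{\frac1{1+\beta}}+\frac{2\beta}{1-\beta}\big(T^{\frac1{1+\beta}}-\sqrt T\big),&\beta\ne1,\\[2pt]
\sqrt T\,\big(1+\frac12\log T\big),&\beta=1.
\end{cases}
\]
Corollary \ref{cor:match} completes the proof.
\end{proof}

The exponent $\frac{1+\beta}{1+2\beta}$ of \cite{G} exceeds both $\frac12$ and $\frac1{1+\beta}$, so the gain is polynomial for every $\beta$.

\subsection{Important Observations}

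\begin{observation}
The upper bounds of Theorems \ref{thm:exp} and \ref{thm:par} hold for every schedule with at most one arrival per round, even one drawn at random together with the instance. They therefore cover the whole model of \cite{G}.
\end{observation}
\begin{proof}
Let bars denote quantities for the full schedule. Since $a_j\ge j$, we have $\bar w_{a_j}\le w_j\le\bar w_j$ for $j\ge2$. Thus $S(T)\le\bar S(T)$ and $f_T(J)\le\bar f_T(X)$. Apply Lemma \ref{lem:instance} to the realized schedule, and Lemma \ref{lem:balance} to the full schedule with $X$ in place of $J$.
\end{proof}

\begin{observation}
For a fixed schedule and tail bound, $\R^\star(T,G)=o(T)$ if and only if $G(t)\to0$ or $k(T)=o(T)$.
\end{observation}
\begin{proof}
Under either condition, $M_T(v)/T\to0$ for each $v>0$, so $\Phi(T)/T\to0$ by dominated convergence. If both fail, there is $c\in(0,1]$ such that $G\ge c$ and $k(H)-1\ge cH$ for infinitely many $H$. For these $H$, the integrand of $\Phi(H)$ equals $H$ on $(0,c)$. Theorem \ref{thm:lower} then gives $\R^\star(2H,G)\ge cH/96$.
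\end{proof}

\section{Extensions}\label{sec:ext}

We now drop, in turn, the knowledge of the tail, the tail assumption itself, and the assumption that rewards are stochastic.

\subsection{Unknown Distributional Parameters}

In \cite{G}, an unknown parameter is estimated from earlier data, assuming $\beta>1$ in the sub-Pareto case. Part (a) below shows that in this range no estimate is needed to reach the optimal order in $T$. Parts (b) and (c) describe what is possible over all $\beta$.

\begin{theorem}\label{thm:adapt}
Consider the full schedule. Implied constants may depend on $\lambda$, $\beta$ and $\gamma$.
\begin{enumerate}
\item[(a)] With $w_j=(j-1)^{-2}(\log_2j)^{-4}$, \alg\ has regret $O(\sqrt T)$ under every sub-exponential tail and every sub-Pareto tail with $\beta>1$.
\item[(b)] Let $\gamma\in[\frac12,1)$. With $w_j=(j-1)^{-1/\gamma}$, simultaneously for all $\beta>0$,
\[
\R_{\alg}(T,G_\beta)=O\big(T^{\max\{\gamma,\,1-\gamma\beta\}}+\sqrt T\log T\big).
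\]
\item[(c)] Let \textsc{Alg} be any algorithm that does not depend on $\beta$. It may depend on $T$. There is $\gamma\in[\frac12,1]$ such that, for all $\beta>0$,
\[
\theta(\beta):=\limsup_{T\to\infty}\frac{\log\R_{\textsc{Alg}}(T,G_\beta)}{\log T}\ge\max\{\gamma,\,1-\gamma\beta\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The series $\sum_j\sqrt{w_j}$ converges, so $S(T)=O(\sqrt T)$. Also $f_T(J)\le\sqrt T\,X(\log_2X)^2$. Under the stated tails, $\E[X(\log_2X)^2]$ is bounded in terms of $\lambda$ or $\beta$ alone. Apply Lemma \ref{lem:instance}.

\smallskip
(b) We have $S(T)\le\sqrt T\sum_{i\le T^\gamma}i^{-1/(2\gamma)}=O(T^\gamma+\sqrt T\log T)$. As in Lemma \ref{lem:balance}, $J-1$ is stochastically dominated by $M_T(V)\le V^{-1/\beta}$. Therefore
\[
\E f_T(J)\le\int_0^1\min\big\{T,\sqrt T\,v^{-1/(2\gamma\beta)}\big\}\,dv .
\]
Splitting at $v=T^{-\gamma\beta}$ shows that this is $O(T^{1-\gamma\beta})$ if $\gamma\beta<\frac12$, and $O(\sqrt T\log T)$ otherwise. Apply Lemma \ref{lem:instance}.

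\smallskip
(c) Let $\gamma=\inf_\beta\theta(\beta)$, which lies in $[\frac12,1]$ by Theorem \ref{thm:par}. We may assume $\gamma<1$. Let $\I_0$ be the instance in which arm $1$ always pays $\frac12$ and all other arms pay $0$. It obeys every $G_\beta$, so its regret is at most $T^{\gamma+o(1)}$.

Fix $\gamma'\in(\gamma,1)$ and put $m=\lceil T^{\gamma'}\rceil$. For large $T$, we have $m\le T/2$, and the arms other than arm $1$ receive at most $m/2$ pulls in expectation under $\I_0$. So some arm $j\in\{2,\dots,m+1\}$ is never pulled with probability at least $\frac12$. Let $\I'$ be $\I_0$ with arm $j$ paying $1$. The probability of never pulling $j$ is unchanged, so the regret on $\I'$ is at least $(T-m)/4\ge T/8$.

Drawing $\I'$ with probability $m^{-\beta}$, and $\I_0$ otherwise, obeys $G_\beta$. Hence $\theta(\beta)\ge1-\gamma'\beta$. Let $\gamma'\downarrow\gamma$.
\end{proof}

For $\beta<1$, attaining the minimax exponent forces $\gamma=1/(1+\beta)$. An algorithm that does so has a suboptimal exponent at every other value of the parameter.

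\subsection{Arbitrary Arrival of Arms}

Take $G\equiv1$, so that the best arm may arrive at any time. Theorem \ref{thm:upper} then gives regret at most $138\sqrt{(k(T)-1)T}$ on every instance and for every $T$. This removes the logarithms and the gap conditions from the distribution-free bounds of \cite{ZXY}. It can still be loose if most arms arrive shortly before the end. The next result is tight for every schedule.

\begin{theorem}\label{thm:schedule}
Let $G\equiv1$. For every schedule and horizon,
\[
\frac{\Lambda}{768}\le\R^\star(T,G)\le49\,\Lambda,\qquad\text{where}\quad
\Lambda=\sum_{t=1}^T\min\Big\{1,\sqrt{\frac{k(t)-1}{T-t+1}}\Big\}.
\]
The upper bound is attained by an algorithm that knows $T$ but not the future arrivals.
\end{theorem}
\begin{proof}
Assume $k(T)\ge2$. Let $L_j=T-a_j+1$ be the number of rounds in which arm $j\in K(T)$ is available, and let $D_u=\#\{j\ge2:L_j\ge u\}$. Substituting $u=T-t+1$ gives $\Lambda=\sum_{u=1}^T\min\{1,\sqrt{D_u/u}\}$. Step 1 proves the upper bound. Steps 2 and 3 prove the lower bound, using instances in which the best arm may change many times.

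\medskip\noindent\textbf{Step 1:} Use the fixed budgets $n_j=L_j/(j-1)$ for $j\ge2$, and $n_1=n_2\ge1$. Pull arm $1$ while it is alone. Afterwards, maximize $U_j(N_{j,t},n_j)$ over the available arms with $n_j\ge1$.

If $k(t)\ge2$, then $n_{i_t^\star}\ge n_{k(t)}\ge(T-t+1)/(k(t)-1)$. Let $1,\dots,m+1$ be the arms with $n_j\ge1$. Arguing from \eqref{eq:split} as in Lemma \ref{lem:instance}, the regret is at most
\[
9\sum_{t:\,k(t)\ge2}\min\{1,n_{i_t^\star}^{-1/2}\}+5\sum_{j=1}^{m+1}\sqrt{n_j}\le9\Lambda+10\sum_{j=2}^{m+1}\sqrt{n_j}.
\]
Since $\sqrt{L_j}\le\sum_{u\le L_j}u^{-1/2}$, the last sum is at most $2\sum_u\sqrt{\min\{m,D_u\}/u}$. The terms with $u\le m$ contribute at most $4m$ to this expression. They contribute $m$ to $\Lambda$, because $L_{m+1}\ge m$ gives $D_u\ge m$. Each later term is at most twice the corresponding term of $\Lambda$. The regret is thus at most $9\Lambda+40\Lambda$.

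\medskip\noindent\textbf{Step 2:} For $r\ge0$, let $B_r=\{j\ge2:2^r\le L_j<2^{r+1}\}$. For each non-empty block, put $b_r=|B_r|$, $m_r=2^{r-1}/b_r$ and $\eps_r=\frac14\min\{1,m_r^{-1/2}\}$. As $D_u\le\sum_rb_r\mathbf 1\{u<2^{r+1}\}$, subadditivity gives
\[
\Lambda\le\sum_r\min\big\{2^{r+1},2\sqrt{2^{r+1}b_r}\big\}=8\sum_r2^r\eps_r .
\]
Choose the parity of $r$ that carries at least half of this sum, and scan its non-empty blocks in decreasing order of $r$. Keep the first. Keep a later block $r$ if $\eps_r>2\eps_{r'}$, where $r'$ is the block kept most recently. The blocks discarded between $r'$ and the next kept block contribute at most $2\eps_{r'}(2^{r'-2}+2^{r'-4}+\cdots)\le2^{r'}\eps_{r'}$. Hence
\begin{equation}\label{eq:kept}
\Lambda\le32\sum_{r\text{ kept}}2^r\eps_r .
\end{equation}

\noindent\textbf{Step 3:} Use Bernoulli rewards. Arm $1$ has quality $\frac12$, the arms of a kept block $B_r$ have quality $\frac12-\eps_r$, and all others have quality $0$. Independently for each kept block, with probability $\frac12$, raise one uniformly chosen arm to $\frac12+\eps_r$. The regret of round $t$ is the sum of two non-negative terms,
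\[
\big(\tfrac12-q_{i_t}\big)_+\quad\text{and}\quad q_{i_t^\star}-\max\big\{q_{i_t},\tfrac12\big\}.
\]
Let $W_r=\{t:2^{r-1}<T-t+1\le2^r\}$. These windows are disjoint, and $|W_r|\ge2^{r-1}$. Charge to a kept block $B_r$ the first term whenever $i_t\in B_r$, and the second term whenever $t\in W_r$. Nothing is charged twice.

During $W_r$, all of $B_r$ is available. No arm of a kept block with smaller index has arrived, since that index is at most $r-2$. Kept blocks with larger index have qualities at most $\frac12+\eps_r/2$. So if $j\in B_r$ is raised, the second term is at least $\eps_r/2$ in each round of $W_r$ with $i_t\ne j$.

Condition on the other blocks. Let $\E_0$ refer to the case where no arm of $B_r$ is raised, and $\P_j$ to the case where $j$ is raised. Since $m_r/|W_r|\le1/b_r$, Lemma \ref{lem:test} shows that the expected charge to $B_r$ is at least
\[
\sum_{j\in B_r}\Big(\frac{\eps_r}2\,\E_0N_j+\frac{\eps_r}{4b_r}\sum_{t\in W_r}\P_j(i_t\ne j)\Big)\ge\frac{\eps_r}4\cdot\frac{b_rm_r}3=\frac{2^r\eps_r}{24}.
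\]
Sum over the kept blocks and use \eqref{eq:kept}.
\end{proof}

\subsection{Adversarial Rewards}

Now let the rewards $r_{t,j}\in[0,1]$ be arbitrary numbers fixed before play. We keep the weights, the sets $A_t$ and the quantities $S(T)$ and $f_T$ of Section \ref{sec:alg}. In place of the index we use Tsallis-INF \cite{AB,ZS} with two changes. An arm enters with a handicap determined by its weight, and its losses are increased by the shift that appears in \eqref{eq:index}.

Put $\sigma_t=4\sqrt t$, $\delta_{t,1}=0$, and $\delta_{t,j}=1/\sqrt{tw_j}\le1$ for $j\in A_t\setminus\{1\}$. For $y\in\mathbb R^{A_t}$, define
\[
F_t(y)=\max_x\Big\{2\sigma_t\Big(\sum_{j\in A_t}\sqrt{x_j}-1\Big)-\langle x,y\rangle\Big\},
\]
where $x$ ranges over the probability vectors on $A_t$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 2:} \textsc{BL-Inf}

\smallskip
Start with $A_0=\{1\}$ and $y^+_{0,1}=0$. In round $t=1,2,\dots$:
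\begin{enumerate}
\item Set $y_{t,j}=y^+_{t-1,j}$ for $j\in A_{t-1}$, and $y_{t,j}=\min_iy^+_{t-1,i}+\sigma_t/\sqrt{w_j}$ for $j\in A_t\setminus A_{t-1}$.
\item Let $x_t$ be the maximizer in $F_t(y_t)$. Pull $i_t\sim x_t$ and set $c_t=1-r_{t,i_t}+\delta_{t,i_t}\in[0,2]$.
\item Set $y^+_{t,j}=y_{t,j}+c_t\,\mathbf 1\{i_t=j\}/x_{t,j}$ for $j\in A_t$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:adv}
For every schedule, reward table, horizon $T$ and arm $J\in K(T)$, \textsc{BL-Inf} satisfies
\[
\E\sum_{t=a_J}^T\big(r_{t,J}-r_{t,i_t}\big)\le80\,S(T)+11f_T(J).
\]
\end{theorem}
\begin{proof}
We bound the change of $F_t$ between rounds, then within a round, and then sum. Let $\E_t$ be the expectation given the history before round $t$, and put
\[
P_t=\sum_{j\in A_t\setminus\{1\}}\sqrt{x_{t,j}},\qquad e_t=\sigma_t\sum_{j\in A_t\setminus A_{t-1}}\sqrt{w_j}.
\]
Each arm enters once, so $\sum_{t\le T}e_t\le4S(T)$.

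\medskip\noindent\textbf{Step 1:} Obtain $x'$ from $x_t$ by moving the mass of the entering arms to a minimizer of $y^+_{t-1}$. Since $2\sqrt x-x/\sqrt w\le\sqrt w$, we have for $0\le\sigma\le\sigma_t$ that
\[
2\sigma\sum_{j\in A_t}\sqrt{x_{t,j}}-\langle x_t,y_t\rangle\le2\sigma\sum_{j\in A_{t-1}}\sqrt{x'_j}-\langle x',y^+_{t-1}\rangle+e_t .
\]
Take $\sigma=\sigma_{t-1}$, and use $2(\sigma_t-\sigma_{t-1})\le8/\sqrt t$ and $0\le\sum_j\sqrt{x_{t,j}}-1\le P_t$. This gives \eqref{eq:between}. Taking $\sigma=\sigma_t$ and using the Cauchy--Schwarz inequality gives \eqref{eq:entry}:
\begin{align}
F_t(y_t)&\le F_{t-1}(y^+_{t-1})+8P_t/\sqrt t+e_t,\label{eq:between}\\
F_t(y_t)&\le2\sigma_t\big(\sqrt{|A_{t-1}|}-1\big)-\min_iy^+_{t-1,i}+e_t.\label{eq:entry}
\end{align}

\noindent\textbf{Step 2:} Write $x=x_t$, $\sigma=\sigma_t$ and $z_j=\sigma/\sqrt{x_j}\ge4$. The maximizer has positive coordinates, because the square root has infinite slope at $0$. Stationarity gives $y_{t,j}=z_j+\mu$ for some $\mu$, and hence $F_t(y_t)=\sum_j\sigma^2/z_j-2\sigma-\mu$.

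As in \cite{ZS}, we center the update at the observed loss. Let $d_j=c_t(\mathbf 1\{i_t=j\}/x_j-1)$. Then
\[
y^+_{t,j}=z_j+d_j+\mu+c_t,\qquad d_j\ge-2\ge-\frac{z_j}2,\qquad\sum_jx_jd_j=0,\qquad\E_td_j^2\le\frac{4(1-x_j)}{x_j}.
\]
For $u\ge0$ and $z>0$, we have $2\sigma\sqrt u-uz\le\sigma^2/z$. For $d\ge-z/2$, we have $\frac1{z+d}\le\frac1z-\frac d{z^2}+\frac{2d^2}{z^3}$. These inequalities and $\sigma^2/z_j^2=x_j$ yield
\[
F_t(y_t^+)\le\sum_j\frac{\sigma^2}{z_j+d_j}-2\sigma-\mu-c_t\le F_t(y_t)-c_t+\frac2\sigma\sum_jx_j^{3/2}d_j^2 .
\]
Finally, $\sum_j\sqrt{x_j}(1-x_j)\le(1-x_1)+P_t\le2P_t$. Thus
\begin{equation}\label{eq:within}
\E_tF_t(y_t^+)\le F_t(y_t)-\E_tc_t+4P_t/\sqrt t .
\end{equation}

\noindent\textbf{Step 3:} If $J\notin A_T$, then $f_T(J)=T$ and there is nothing to prove. Otherwise, let $\tau\ge1$ be the first round with $J\in A_\tau$. For $t\ge\tau$, put $Q_t=F_t(y_t)+y_{t,J}$ and $Q_t^+=F_t(y_t^+)+y^+_{t,J}$. Taking $x$ to be the point mass at $J$ shows that $Q_t^+\ge0$. Since $\E_t[y^+_{t,J}-y_{t,J}]=1-r_{t,J}+\delta_{t,J}$, inequality \eqref{eq:within} becomes
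\[
\E_t[r_{t,J}-r_{t,i_t}]\le Q_t-\E_tQ_t^++\delta_{t,J}-\sum_jx_{t,j}\delta_{t,j}+\frac{4P_t}{\sqrt t}.
\]
For $t>\tau$, inequality \eqref{eq:between} gives $Q_t\le Q_{t-1}^++8P_t/\sqrt t+e_t$. Summing over $t$,
\[
\E\sum_{t=\tau}^T(r_{t,J}-r_{t,i_t})\le\E Q_\tau+\sum_{t=\tau+1}^Te_t+\sum_{t=\tau}^T\delta_{t,J}
+\E\sum_{t=\tau}^T\frac1{\sqrt t}\sum_{j\in A_t\setminus\{1\}}\Big(12\sqrt{x_{t,j}}-\frac{x_{t,j}}{\sqrt{w_j}}\Big).
\]
The last term is at most $72S(T)$, because $12\sqrt x-x/\sqrt w\le36\sqrt w$.

\smallskip\noindent\textbf{Case 1 ($J=1$):} Here $\tau=1$, $\delta_{t,1}=0$, and $Q_1\le e_1$ by \eqref{eq:entry}. The regret is at most $76S(T)$.

\smallskip\noindent\textbf{Case 2 ($J\ge2$):} Write $f=f_T(J)$, which equals $\sqrt{T/w_J}$ since $Tw_J\ge1$. The arms $2,\dots,J$ lie in $A_T$, so $2\sqrt{T(J-1)}\le f+(J-1)\sqrt{Tw_J}\le f+S(T)$. As $|A_{\tau-1}|\le J-1$, inequality \eqref{eq:entry} gives
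\[
Q_\tau\le4f+8\sqrt{T(J-1)}+e_\tau\le8f+4S(T)+e_\tau .
\]
Also $\sum_t\delta_{t,J}\le2f$. The rounds from $a_J$ to $\tau-1$ number at most $1/w_J\le f$. The total is at most $80S(T)+11f$.
\end{proof}

\begin{corollary}
Use the weights \eqref{eq:weights}. Let the reward table and an arm $J\in K(T)$ be drawn jointly before play, with $\P(a_J>t)\le G(t)$ for all $t$. Then the expected regret of \textsc{BL-Inf} against $J$, counted from its arrival, is at most $171\,\Phi(T)$. On the full schedule, it is at most $172\,\Phi(T)$ even if every earlier round is counted as regret $1$. So the rates of Theorems \ref{thm:exp} and \ref{thm:par} also hold with adversarial rewards.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:adv} with Lemma \ref{lem:balance}. On the full schedule, $a_J-1=J-1\le f_T(J)$.
\end{proof}

For $k\ge2$ fixed arms, Lattimore \cite{L} identified the achievable per-arm guarantees in the stochastic setting. Up to constant factors and an additive $k$, they are the vectors $R\in(0,T]^k$ with
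\begin{equation}\label{eq:frontier}
R_i\ge\min\Big\{T,\sum_{j\ne i}T/R_j\Big\}\quad\text{for all }i .
\end{equation}
His adversarial upper bound treats one favoured arm and loses a logarithmic factor. He left open whether that loss is necessary. For expected regret against rewards fixed in advance, it is not.

\begin{corollary}\label{cor:frontier}
If all $k$ arms are present from round $1$ and $R$ satisfies \eqref{eq:frontier}, there is an algorithm whose expected regret against each arm $j$ is at most $91R_j$ on every reward table.
\end{corollary}
\begin{proof}
Order the arms so that $R_1\le\dots\le R_k$. We may assume $R_1<T$, so that $\sum_{j\ge2}T/R_j\le R_1$. Then $w_j=T/R_j^2$ is non-increasing and at most $1$ for $j\ge2$. With these weights, $S(T)\le R_1$ and $f_T(j)\le R_j$. Apply Theorem \ref{thm:adv}.
\end{proof}

\section{Additional Related Work}\label{sec:related}

The closest work in technique is Lattimore's \cite{L}, which treats fixed arms and a known horizon. The trade-off between $S(T)$ and $f_T$ is his. For the full schedule and known $T$, his upper bound, after truncating the arms and tuning as in Lemma \ref{lem:balance}, offers another route to our stochastic upper bounds. It does not treat the moving benchmark of a general schedule or an unknown horizon. His lower bound is for Gaussian rewards and loses an additive term equal to the number of arms, which is $T$ on the full schedule. The idea of replacing the horizon by the current round in \textsc{Moss} is due to Degenne and Perchet \cite{DP}.

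Polynomial costs of adaptation, similar in form to Theorem \ref{thm:adapt}(b) and (c), were found by Hadiji \cite{H} for unknown smoothness and by Zhu and Nowak \cite{ZN} for an unknown number of best arms. For a known number $A\le k/2$ of best arms, Ji, Di, Zhao and Gu \cite{JDZG} recently obtained regret $O(\sqrt{kT/A})$. They remove a $\sqrt{\log T}$ factor by repeatedly resampling the arms, which relies on there being many optimal ones. For rewards in $[0,1]$, their rate also follows from Lemmas \ref{lem:instance} and \ref{lem:balance} and the calculation in Theorem \ref{thm:exp}, because shuffling the arms gives \eqref{eq:tail} with $g_j=e^{-(j-1)A/k}$.

Sleeping bandits \cite{KNS,NM} allow arms to disappear as well as appear, and their bounds do not use the arrival time of the best arm. Qi et al.\ \cite{Q} study ballooning bandits in which a pull also gives feedback on similar arms. Mourtada and Maillard \cite{MM} treat growing sets of experts under full information. Marinov and Zimmert \cite{MZ} use Tsallis-INF with biased losses to obtain unequal guarantees for $M$ base algorithms. Their bounds contain a term of order $\sqrt{MT}$, and Theorem \ref{thm:adv} has no such term.

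\section{Discussion and Future Work}\label{sec:discussion}

With one arrival per round, the integral $\Phi$ gives the minimax regret of BL-MAB for every tail bound. An unknown horizon and adversarial rewards each cost only a constant factor, whereas an unknown heavy tail costs a power of $T$.

One case is not determined up to constants. If almost all arms arrive in the second half of the horizon, $\Phi(\lceil T/2\rceil)$ can be much smaller than $\Phi(T)$. Theorem \ref{thm:schedule} settles such schedules for $G\equiv1$, and we leave them open for general $G$. Our guarantees are distribution-free and in expectation. We have not optimized the constants or run simulations. It would be useful to know which gap-dependent bounds are compatible with these rates.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:index}]
We drop the subscript $j$. Hoeffding's maximal inequality \cite{Ho} states that, for $m,x>0$,
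\[
\P\big(\exists\,1\le s\le m:\ s(q-\hat q_s)\ge x\big)\le e^{-2x^2/m},
\]
and the same holds for $s(\hat q_s-q)$.

\smallskip
(a) The term $s=0$ vanishes. For $r\in\mathbb Z$, put $m=n2^{-r}$ and
\[
Z_r=\max_{m/2<s\le m}\Big(q-\hat q_s-\sqrt{\log_+(n/s)/s}\Big)_+ ,
\]
with $Z_r=0$ if the range contains no integer. If $Z_r>z>0$, then some $s\le m$ satisfies
\[
s(q-\hat q_s)\ge\frac{mz}2+\sqrt{\frac m2\,r_+\log2}.
\]
Hence $\P(Z_r>z)\le2^{-r_+}e^{-mz^2/2}$. Integrating over $z$ gives $\E Z_r\le2^{-|r|/2}\sqrt{\pi/(2n)}$. Therefore
\[
\E\sup_s\big(q-U(s,n)\big)_+\le\frac1{\sqrt n}+\sum_{r\in\mathbb Z}\E Z_r\le\frac{1+(3+2\sqrt2)\sqrt{\pi/2}}{\sqrt n}<\frac9{\sqrt n}.
\]

(b) The term $s=0$ is at most $1\le\sqrt n$. For $s\ge1$,
\[
\big(U(s,n)-q\big)_+\le\sqrt{\log_+(n/s)/s}+\big(\hat q_s-q-n^{-1/2}\big)_+ .
\]
The first summand is non-increasing in $s$, so its sum is at most $\int_0^n\sqrt{\log(n/s)/s}\,ds=\sqrt{2\pi n}$. For the second,
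\[
\sum_{s\ge1}\E\big(\hat q_s-q-n^{-1/2}\big)_+\le\int_{n^{-1/2}}^\infty\sum_{s\ge1}e^{-2sz^2}\,dz\le\int_{n^{-1/2}}^\infty\frac{dz}{2z^2}=\frac{\sqrt n}2 .
\]
The total is at most $(\frac32+\sqrt{2\pi})\sqrt n<5\sqrt n$.
\end{proof}

\end{document}
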